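# THE COMPLEXITY OF PROVING THAT SUBSEQ(A) IS REGULAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every language $A$, the set SUBSEQ($A$) of subsequences of its strings is regular. This theorem is usually presented as an immediate corollary of Higman's lemma. We determine exactly how nonconstructive it is, and find that it is strictly stronger than the lemma. Over $\mathrm{RCA}_0$, the theorem for $k\ge2$ letters is equivalent to $\Pi^0_2$ transfinite induction up to $\theta_k=\omega^{\omega^{k-1}}$. Each added letter makes it stronger, and the two-letter case does not follow even from the Graph Minor Theorem. For arbitrary finite alphabets it cannot be proved with $\Sigma_3$ induction, even for complements of context-free languages. Neither can the statement that SUBSEQ($A$) is decidable whenever $A$ is.

The same ordinal governs learning. The smallest ranked team that learns SUBSEQ($A$) for all $A$ has size $\theta_k+1$. The amount of data needed before some conjecture is confirmed even once lies at level $\theta_k$ of the fast-growing hierarchy.

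## §1. Introduction.

This paper concerns a theorem that holds for all languages, Theorem 1.3 below.

**Convention:** $\Sigma_k=\{0,\dots,k-1\}$. We write $\Sigma$ when $k$ is understood.

**Definition 1.1.** For $x,y\in\Sigma^*$, write $x\preceq y$ if deleting zero or more letters of $y$ leaves $x$. A finite or infinite sequence $x_1,x_2,\dots$ of strings is *bad* if $x_i\not\preceq x_j$ whenever $i<j$.

**Notation 1.2.** For $A,S\subseteq\Sigma^*$, let
$$\mathrm{SUBSEQ}(A)=\{x:(\exists y\in A)[x\preceq y]\},\qquad \mathrm{ObsBy}(S)=\{x:(\forall z\in S)[z\not\preceq x]\}.$$
The *obstruction set* $\mathrm{os}(A)$ consists of the $\preceq$-minimal strings outside SUBSEQ($A$).

*Higman's lemma* [12] says that there is no infinite bad sequence. So the antichain $\mathrm{os}(A)$ is finite, which gives the following.

**Theorem 1.3** (Higman [12], Haines [9]). *For every $A\subseteq\Sigma^*$, the language $\mathrm{SUBSEQ}(A)=\mathrm{ObsBy}(\mathrm{os}(A))$ is regular.*

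Fenner, Gasarch, and Postow asked how noneffective this theorem is. They showed that finding a DFA for SUBSEQ($A$) from a program for $A$ is $\Sigma_2$-hard [4], and that no finite team of machines learns such a DFA for all $A$ [5]. The strength of Higman's lemma itself has been known since the work of Simpson [21], and one might expect the theorem to have the same strength.

We show that it does not. The short step from the lemma to the theorem costs a full exponential in the ordinal scale. We determine the cost in terms of axioms, learners, and data.

## §2. Three measures of nonconstructivity.

The first measure comes from reverse mathematics [22]. The base theory $\mathrm{RCA}_0$ has $\Delta^0_1$ comprehension and $\Sigma^0_1$ induction.

**Definition 2.1.** $\mathrm{HH}_k$ is the statement: for every set $A\subseteq\Sigma_k^*$ there is a DFA that accepts $x$ iff $(\exists y\in A)[x\preceq y]$. HH is the statement $(\forall k)\,\mathrm{HH}_k$.

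$\mathrm{RCA}_0$ proves $\mathrm{HH}_1$, since a unary language is either bounded or unbounded.

**Definition 2.2.** For an ordinal $\alpha$, the principle $\mathrm{L}\Sigma^0_2(\alpha)$ says that every nonempty $\Sigma^0_2$-definable collection of ordinals below $\alpha$ has a least element. Number and set parameters are allowed. $\mathrm{L}\Pi^0_1(\alpha)$ is defined likewise.

By contraposition, $\mathrm{L}\Sigma^0_2(\alpha)$ is $\Pi^0_2$ transfinite induction up to $\alpha$. Both principles for $\alpha$ trivially extend to $\alpha+1$.

The second measure is team size. A *learner* is a computable function that, at each stage $t$, receives $A\cap\Sigma^{<t}$ and outputs a minimized DFA in canonical form. It *converges* if its output is eventually constant. As in [5], a class is in $[1,n]$SUBSEQ-EX if there are $n$ learners such that, on each $A$ in the class, one of them converges to the DFA for SUBSEQ($A$).

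**Definition 2.3.** A *ranked team of size $\alpha$* is a uniformly computable family $(M_\beta)_{\beta<\alpha}$ of learners. It *learns* SUBSEQ($A$) if some member converges on $A$, and the least such member converges to the DFA for SUBSEQ($A$).

*Remark.* Without the ranking, an infinite team could simply assign one member to each DFA. For finite teams the ranking makes no difference (Proposition 4.8).

The third measure is the amount of data. The learners in [5, Propositions 5.2 and 6.4] base their conjectures on the following statistic.

**Definition 2.4.** For $a\le b$, let
$$O_A(a,b)=\mathrm{os}(A\cap\Sigma^{\le b})\cap\Sigma^{\le a}.$$
A *confirmation* for $A$ is a triple $a<b<c$ with $O_A(a,b)=O_A(b,c)$. Let $N_k(n)$ be the least $N$ such that every $A\subseteq\Sigma_k^*$ has a confirmation with $n\le a<b<c\le N$.

In other words, we read $A$ up to length $b$ and list the apparent obstructions of length at most $a$. We then read up to length $c$ and list those of length at most $b$. The conjecture is confirmed if the two lists agree. It need not be correct.

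We call the statement "$N_k(n)$ exists for all $k\ge2$ and all $n$" the *finite form* of Theorem 1.3. It follows from that theorem by König's lemma. It is a $\Pi_2$ sentence, since only $A\cap\Sigma^{\le N}$ matters.

## §3. Summary of main results.

Let $\theta_k=\omega^{\omega^{k-1}}$, and let $k\ge2$.

1. Over $\mathrm{RCA}_0$,
$$\mathrm{HH}_k\iff \mathrm{L}\Sigma^0_2(\theta_k),\qquad \mathrm{HH}\iff\mathrm{L}\Sigma^0_2(\omega^{\omega^\omega}).$$
The mere existence of SUBSEQ($A$) as a set is just as strong (Theorem 5.1).

2. HH is provable with $\Sigma^0_4$ induction but not with $\Sigma^0_3$ induction (Theorem 5.2). This contrasts with Higman's lemma, which $\Sigma^0_3$ induction proves for all finite alphabets at once.

3. The alphabet hierarchy separates: $\mathrm{HH}_k$ does not imply $\mathrm{HH}_{k+1}$. This holds for $k=1$ too, and it remains true if we assume Higman's lemma, Kruskal's theorem, and the Graph Minor Theorem (Theorem 5.3).

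4. With $F_\alpha$ the fast-growing hierarchy,
$$F_{\theta_k}(x)\ \le\ N_k(n)\ \le\ F_{\theta_k}\big(F_{\theta_k}((2k)^{n+2})\big)$$
whenever $x\ge2k$ and $n\ge(x+3)^k$ (Theorems 5.5 and 5.7). So $N_2$ outgrows every multiply recursive function, and $\mathrm I\Sigma_3$ does not prove the finite form. In contrast, the bounds for Higman's lemma on $k$ letters lie at level $\omega^{k-1}$ (see [2, 19], and also [6]).

5. A ranked team of size $\theta_k+1$ learns SUBSEQ($A$) for every $A\subseteq\Sigma_k^*$. No smaller one does, even for decidable $A$ (Theorem 5.9). This carries the team hierarchy of [5] to its end.

6. The first-order form of the theorem keeps its full strength if "regular" is weakened to "decidable." For $k\ge3$ it also does so if $A$ is restricted to complements of context-free languages (Theorem 6.1).

7. $\mathrm{HH}_2$ is equivalent to the statement that every set of rational points has a finitely generated vanishing ideal (Theorem 6.2). In contrast, Hilbert's basis theorem is equivalent to the well-ordering of $\omega^\omega$ [21].

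**Note 3.1.** The ordinal $\theta_k$ is the maximal order type of $(\Sigma_k^*,\preceq)$ [13]. Lemmas 4.4 and 4.5 are versions of known constructions [13, 16, 20, 21], which we prove because we need explicit bounds. Lemma 4.7 develops the padding in [5, Lemma 5.32]. Ordinal bounds for learning a polynomial ideal from an enumeration of it are in [26, 1]. An extra exponential also appears, for tuples of numbers, in Friedman's adjacent Ramsey theorem [7] and in the nested bad sequences of Leroux, Praveen, and Sutre [15]. These are the closest analogues of item 4 that we know.

## §4. Definitions and first results.

### 4.1. Ordinals and theories.

**Notation 4.1.**

1. Ordinals are below $\varepsilon_0$ and are identified with codes of their Cantor normal forms. Let $\omega_1=\omega$ and $\omega_{n+1}=\omega^{\omega_n}$. Note that $\theta_1=\omega$, $\theta_{k+1}=\theta_k^{\,\omega}$, and $\sup_k\theta_k=\omega_3$.
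2. $\|\alpha\|$ is the largest coefficient anywhere in the normal form of $\alpha$, exponents included. We set $\|0\|=0$.
3. Fundamental sequences are given by $(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta(x+1)$ and, for limit $\lambda$, by $(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]}$.
4. $F_0(x)=x+1$, $F_{\alpha+1}(x)=F_\alpha^{x+1}(x)$, and $F_\lambda(x)=F_{\lambda[x]}(x)$. Superscripts on functions denote iteration.
5. $\mathrm{WO}(\alpha)$ says that there is no infinite descending sequence below $\alpha$. The letters I and B denote the induction and collection schemes. Recall that $\mathrm B\Sigma^0_{n+1}$ implies $\mathrm I\Sigma^0_n$.

**Fact 4.2** (see [3, 18]).

1. Each $F_\alpha$ is nondecreasing, and $F_\alpha(x)>x$.
2. If $\beta<\alpha$ and $\|\beta\|\le x$, then $F_\beta(x)\le F_\beta^{x+1}(x)\le F_\alpha(x)$.
3. For each $\alpha>0$ and $x$ there is an $\alpha'<\alpha$ with $F_\alpha(x)=F_{\alpha'}^{x+1}(x)$ and $\|\alpha'\|\le\max(\|\alpha\|,x+1)$.

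Items 2 and 3 follow by induction on $\alpha$. For item 2, note that $\beta<\lambda$ and $\|\beta\|\le x$ imply $\beta<\lambda[x]$. For item 3, note that $\|\lambda[x]\|\le\max(\|\lambda\|,x+1)$.

**Fact 4.3.**

1. $\mathrm{RCA}_0$ proves $\mathrm B\Sigma^0_1$ and bounded $\Pi^0_1$ comprehension. Over $\mathrm{RCA}_0$, if every function has a range then $\mathrm{ACA}_0$ holds, and hence so does every $\mathrm I\Sigma^0_n$ [22].
2. A model of $\mathrm I\Sigma_1$, together with its $\Delta_1$-definable sets, is a model of $\mathrm{RCA}_0$. In it, each $\Sigma^0_n$ formula ($n\ge1$) is equivalent to a $\Sigma_n$ formula with number parameters [22, §IX.1]. The theory $\mathrm I\Sigma_1$ has $\Pi_3$ axioms [10].
3. Over $\mathrm{RCA}_0$, Higman's lemma for all finite alphabets is equivalent to $\mathrm{WO}(\omega_3)$ [21].
4. For $n\ge2$, $\mathrm{RCA}_0+\mathrm I\Sigma^0_n$ proves $\mathrm{WO}(\omega_n)$. The theory $\mathrm{RCA}_0+\mathrm B\Sigma^0_n$ does not, even for primitive recursive sequences (see [25] and [23, Remark 2.4]).
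5. Every provably total computable function of $\mathrm I\Sigma_n$ is eventually dominated by some $F_\alpha$ with $\alpha<\omega_n$ [3].

### 4.2. Strings and ordinals.

The constructions in this subsection are primitive recursive, uniformly in $k$. Their verifications use only $\Sigma_1$ or $\Pi_1$ induction, so they are available in $\mathrm{RCA}_0$. We write $\mathrm{ObsBy}(\sigma)$ for ObsBy of the set of entries of $\sigma$.

**Lemma 4.4.** *Each finite bad sequence $\sigma$ over $\Sigma_k$ can be given a rank $\rho(\sigma)\le\theta_k$ so that:*

1. *if the bad sequence $\tau$ properly extends $\sigma$, then $\rho(\tau)<\rho(\sigma)$;*
2. *$\|\rho(\sigma)\|\le k+L$, where $L$ is the total length of the entries of $\sigma$.*

**Proof.** A *box* is a regular expression $u_0B_1^*u_1\cdots B_m^*u_m$, where $m\ge0$, the $u_i$ are strings, and $\emptyset\ne B_i\subseteq\Sigma$. Its *dimension* is the natural sum of the ordinals $\omega^{|B_i|-1}$. To each bad $\sigma$ we assign a finite list of boxes that covers $\mathrm{ObsBy}(\sigma)$. The empty sequence gets the single box $\Sigma^*$.

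Suppose that $\sigma$ followed by $x$ is bad. Then $x\in\mathrm{ObsBy}(\sigma)$. Take the first box on the list that contains $x$, and the first factorization $x=u_0x_1u_1\cdots x_mu_m$ with $x_i\in B_i^*$. For each $i$ and each position $j$ of $x_i=c_1c_2\cdots$, form a new box by replacing $B_i^*$ with
$$(B_i-\{c_1\})^*\,c_1\,(B_i-\{c_2\})^*\,c_2\cdots c_{j-1}\,(B_i-\{c_j\})^*,$$
omitting any factor $\emptyset^*$. Replace the old box by these new boxes. There are at most $|x|$ of them, and each has smaller dimension than the old one.

The new list covers what it should. Let $y=u_0y_1u_1\cdots y_mu_m$ lie in the old box, with $x\not\preceq y$. Then $x_i\not\preceq y_i$ for some $i$. Greedy matching of $x_i$ into $y_i$ fails at some position $j$, and $y$ lies in the new box for $(i,j)$.

Let $\rho(\sigma)$ be the natural sum of $\omega^\delta$ over the boxes on its list, where $\delta$ is the dimension of the box. The empty sequence has rank $\theta_k$, and each replacement lowers the rank. There are at most $1+L$ boxes, each with at most $1+L$ stars, which gives item 2. ⊣

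**Lemma 4.5.** *Let $k\ge2$. There is a one-to-one map $(\alpha,i,j)\mapsto p(\alpha,i,j)\in\Sigma_k^*$, defined for $\alpha<\theta_k$ and $i,j\in\mathbb N$, with primitive recursive range and inverse, such that:*

1. *$p(\alpha,i,j)$ ends in a nonzero letter;*
2. *if $p(\alpha,i,j)\preceq p(\beta,i',j')$, then $\alpha\le\beta$;*
3. *$|p(\alpha,i,j)|=\ell(\alpha)+i+j$, where $\ell(0)=3$ and $\ell(\alpha)\le(\|\alpha\|+1)^k+2$.*

We call $p(\alpha,i,j)$ a *code* of $\alpha$.

**Proof.** Let $w_1(n)=0^n$. For $r\ge2$ and $\alpha<\theta_r$, write
$$\alpha=\theta_{r-1}^m\alpha_m+\dots+\theta_{r-1}\alpha_1+\alpha_0$$
with digits $\alpha_s<\theta_{r-1}$ and $m$ least. With $\#$ standing for the letter $r-1$, let
$$w_r(\alpha)=w_{r-1}(\alpha_m)\#\cdots\#w_{r-1}(\alpha_0).$$

Suppose $w_r(\alpha)\preceq w_r(\beta)$. If the first string has fewer $\#$'s, then $\alpha<\beta$. Otherwise the $\#$'s are matched in order, so each block embeds in the corresponding block. By induction on $r$, each digit of $\alpha$ is then at most the corresponding digit of $\beta$. In both cases $\alpha\le\beta$.

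We have $m\le\|\alpha\|$ and $\|\alpha_s\|\le\|\alpha\|$. Induction therefore gives $|w_r(\alpha)|+1\le(\|\alpha\|+1)^r$.

Now let $p(\alpha,i,j)=w_k(\alpha)\#0^i\#0^j\#$, with $\#=k-1$. The same comparison of blocks proves item 2. The other assertions are immediate. ⊣

### 4.3. Schedules.

Our lower bounds all use one way of building languages. A string may be forbidden from the stage equal to its length until some later stage, or forever.

**Definition 4.6.** A *schedule* is a sequence of sets $P_t\subseteq\Sigma^{\le t}$ of strings ending in nonzero letters, such that $P_{t+1}\cap\Sigma^{\le t}\subseteq P_t$ for all $t$. Its *language* is
$$A=\bigcup_t\big(\mathrm{ObsBy}(P_t)\cap\Sigma^{=t}\big).$$
A string $z$ is *permanent* if $z\in P_t$ for all $t\ge|z|$.

**Lemma 4.7** ($\mathrm{RCA}_0$). *Let $A$ be the language of a schedule.*

1. *$\mathrm{SUBSEQ}(A\cap\Sigma^{\le t})=\mathrm{ObsBy}(P_t)\cap\Sigma^{\le t}$. So if $P_t$ is an antichain and $a\le t$, then $O_A(a,t)=P_t\cap\Sigma^{\le a}$.*
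2. *$x\in\mathrm{SUBSEQ}(A)$ iff $x$ has no permanent subsequence.*

**Proof.** Let $|x|\le t$ and $x\in\mathrm{ObsBy}(P_t)$. Then $x0^{t-|x|}\in A$, because the strings of $P_t$ end in nonzero letters. Conversely, let $x\preceq y\in A$ with $|y|=s\le t$. A string $z\in P_t$ with $z\preceq x$ would have length at most $s$. It would then lie in $P_s$, contradicting $y\in A$. This proves item 1.

By item 1, $x\in\mathrm{SUBSEQ}(A)$ iff $x\in\mathrm{ObsBy}(P_t)$ for some $t\ge|x|$. Each nonpermanent string is eventually absent from $P_t$. So item 2 follows by applying $\mathrm B\Sigma^0_1$ to the subsequences of $x$. ⊣

### 4.4. Finite ranked teams.

When we say that a learner *stalls* at stage $t$, we mean that it outputs the DFA for $\{0^{t+1}\}$. A learner that stalls infinitely often does not converge.

**Proposition 4.8.** *For finite $n$, a class is learned by a ranked team of size $n$ iff it is in $[1,n]$SUBSEQ-EX.*

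**Proof.** The forward direction is trivial. Conversely, let $n$ learners be given. Call one *sound* on $A$ if it converges to a subsequence-closed language that includes $A$.

A pair $(I,s)$, with $I$ a set of these learners, is *alive* at stage $t\ge s$ if each learner in $I$ has kept one conjecture through stages $s,\dots,t$, and that conjecture is subsequence-closed and includes $A\cap\Sigma^{<t}$. For $i<n$, the member $M_i$ selects the alive pair with $|I|=n-i$ and $s$ least, breaking ties in a fixed way. If it selected the same pair at the previous stage, it outputs the intersection of the conjectures of $I$. In every other case it stalls.

Then $M_i$ converges iff at least $n-i$ learners are sound. So the least convergent member outputs the intersection of all the sound conjectures. Each of these includes SUBSEQ($A$), and one of them equals it. ⊣

## §5. Main results.

### 5.1. The exact strength.

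Call a finite bad sequence $\sigma$ *valid* for $A$ if $A\subseteq\mathrm{ObsBy}(\sigma)$. This is a $\Pi^0_1$ condition, and the empty sequence satisfies it.

**Theorem 5.1.** *$\mathrm{RCA}_0$ proves that, for all $k\ge2$, the following are equivalent:*

1. $\mathrm{HH}_k$.
2. $\mathrm L\Sigma^0_2(\theta_k)$.
3. $\mathrm L\Pi^0_1(\theta_k)$.
4. *For every $A\subseteq\Sigma_k^*$, the set* SUBSEQ($A$) *exists.*

*Consequently* HH *is equivalent to $\mathrm L\Sigma^0_2(\omega^{\omega^\omega})$.*

**Proof.** (2) ⇒ (1). The ranks of the valid sequences form a nonempty $\Sigma^0_2$ collection. Let $\sigma$ be valid and of least rank. Validity gives $\mathrm{SUBSEQ}(A)\subseteq\mathrm{ObsBy}(\sigma)$. If some $x\in\mathrm{ObsBy}(\sigma)$ were outside SUBSEQ($A$), then appending $x$ would give a valid sequence of smaller rank. So the two languages are equal. A DFA for $\mathrm{ObsBy}(\sigma)$ records how much of each entry of $\sigma$ has been matched greedily.

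(1) ⇒ (2). Let
$$X=\{\alpha<\theta_k:(\exists j)(\forall s)\,\psi(\alpha,j,s)\}$$
be nonempty, where $\psi$ is bounded. Let $P_t$ consist of the strings $p(\alpha,0,j)$ of length at most $t$ such that $\psi(\alpha,j,s)$ holds for all $s\le t$. This is a schedule, and its language $A$ exists by $\Delta^0_1$ comprehension. An ordinal is in $X$ iff it has a permanent code.

Take a DFA for SUBSEQ($A$), say with $q$ states. By bounded $\Pi^0_1$ comprehension, the ordinals with a permanent code of length less than $q$ form a finite set $Y\subseteq X$. We show that each $\alpha\in X$ is at least some member of $Y$.

Let $z$ be a permanent code of $\alpha$. The DFA rejects $z$, by Lemma 4.7(2). Let $y$ be a shortest rejected subsequence of $z$. Then $|y|<q$, since otherwise we could cut a loop out of the run on $y$. By Lemma 4.7(2) again, $y$ has a permanent subsequence, which is a code of some $\beta\in Y$. Lemma 4.5(2) gives $\beta\le\alpha$. Hence $\min Y$ is the least element of $X$.

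(2) ⇔ (3). One direction is trivial. For the other, take $X$ as above. The collection $\{\omega\cdot\alpha+j:\alpha<\theta_k\wedge(\forall s)\,\psi(\alpha,j,s)\}$ is $\Pi^0_1$ and lies below $\omega\cdot\theta_k=\theta_k$. If $\omega\cdot\alpha+j$ is its least element, then $\alpha=\min X$.

(1) ⇔ (4). The language of a DFA exists, so (1) implies (4). Assume (4). We first show that there is no infinite bad sequence over $\Sigma_k$.

If there is one, we can thin it to a sequence $x_0,x_1,\dots$ of strictly increasing lengths. The strings $x_i1$ then form an antichain. Given $f:\mathbb N\to\mathbb N$, let $A$ be the language of the schedule
$$P_t=\{x_i1:|x_i|<t\ \wedge\ i\notin\{f(0),\dots,f(t)\}\}.$$
By Lemma 4.7(2), $i$ is in the range of $f$ iff $x_i1\in\mathrm{SUBSEQ}(A)$. So every function has a range. By Fact 4.3(1, 3, 4), Higman's lemma holds, a contradiction.

Now let $A$ be arbitrary. Since SUBSEQ($A$) exists, so does $\mathrm{os}(A)$. It is an antichain, so it is finite, and $\mathrm{SUBSEQ}(A)=\mathrm{ObsBy}(\mathrm{os}(A))$ is regular. ⊣

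### 5.2. Induction.

We next place these statements among the induction schemes. Both arguments adapt those of Gentzen [8]. See [25] for a systematic study of restricted transfinite induction.

**Theorem 5.2.** *Over $\mathrm{RCA}_0$:*

1. *$\mathrm I\Sigma^0_3$ proves $\mathrm{HH}_k$ for each fixed $k$, and $\mathrm I\Sigma^0_4$ proves* HH.
2. *$\mathrm{HH}_2$ implies $\mathrm I\Sigma^0_2$ and $\mathrm{WO}(\omega_3)$, and* HH *implies $\mathrm{WO}(\omega_4)$.*
3. *$\mathrm B\Sigma^0_3$ does not prove $\mathrm{HH}_2$, and $\mathrm B\Sigma^0_4$ does not prove* HH.

**Proof.** (1) The principle $\mathrm L\Sigma^0_2(\theta_1)$ is the least-number form of $\mathrm I\Sigma^0_2$. We show, using $\mathrm I\Sigma^0_3$, that $\mathrm L\Sigma^0_2(\theta_k)$ implies $\mathrm L\Sigma^0_2(\theta_{k+1})$ with the same set parameter.

Let $X$ be a nonempty $\Sigma^0_2$ collection below $\theta_k^{\,\omega}$. By cutting $X$ down we may assume that it lies below some $\theta_k^m$. Its members are then $m$-tuples of digits below $\theta_k$, ordered lexicographically. The statement "the members of $X$ have a least prefix of length $i$" is $\Sigma^0_3$. It holds for $i=0$, and $\mathrm L\Sigma^0_2(\theta_k)$ carries it from $i$ to $i+1$. So it holds for $i=m$, as required.

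This gives each fixed $\mathrm{HH}_k$. For a fixed set parameter, a universal $\Sigma^0_2$ formula expresses $\mathrm L\Sigma^0_2(\theta_k)$ as a $\Pi^0_4$ property of $k$. So $\Pi^0_4$ induction, which is equivalent to $\mathrm I\Sigma^0_4$, gives HH.

(2) $\mathrm{HH}_2$ implies $\mathrm L\Sigma^0_2(\omega)$, and hence $\mathrm I\Sigma^0_2$. For the rest, it suffices to show that $\mathrm L\Sigma^0_2(\alpha)$ implies $\mathrm{WO}(\omega^\alpha)$.

Suppose $\omega^\alpha>\gamma_0>\gamma_1>\cdots$. Let $X$ consist of the $\beta\le\alpha$ such that the part of $\gamma_m$ with exponents at least $\beta$ is eventually constant. This collection is $\Sigma^0_2$ and contains $\alpha$. Let $\beta$ be its least element.

For some $n$ and $\delta$, and all $m\ge n$, we have $\gamma_m=\delta+\eta_m$ with $\eta_m<\omega^\beta$. The $\eta_m$ descend, so $\eta_n>0$. Let $\beta'<\beta$ be the leading exponent of $\eta_n$. No later $\eta_m$ has a larger exponent. The coefficient of $\omega^{\beta'}$ in $\eta_m$ never increases, so it is eventually constant. Thus $\beta'\in X$, a contradiction.

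(3) This follows from item 2 and Fact 4.3(4). ⊣

*Remark.* By Fact 4.3(3), the two-letter case of Theorem 1.3 implies Higman's lemma for all finite alphabets. It is strictly stronger than Büchi's complementation theorem, which is equivalent to $\mathrm I\Sigma^0_2$ [14]. It does not follow from weak König's lemma together with Ramsey's theorem for pairs and arbitrarily many colors, because these are $\Pi^1_1$-conservative over $\mathrm{RCA}_0+\mathrm B\Sigma^0_3$ [24].

### 5.3. Alphabet size.

Most theorems about languages reduce to the binary case by coding. This one does not.

**Theorem 5.3.** *For each $k\ge1$, $\mathrm{RCA}_0+\mathrm{HH}_k$ does not prove $\mathrm{HH}_{k+1}$. In fact, there is a model of $\mathrm{RCA}_0+\mathrm{HH}_k+\neg\mathrm{HH}_{k+1}$ that satisfies "$Q$ has no infinite bad sequence" for every primitive recursive well-quasi-order $Q$.*

The proof extends the method of definable elements of Paris and Kirby [17]. For $k=1$ it is essentially the argument of [23, §3].

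**Proof.** Let $\theta=\theta_k$. Fix a uniformly $\Pi_1$ list $(X_e)$ of subsets of $\theta$ with the following property: for each $\Pi_1$ formula $\varphi$ there is a primitive recursive $f$ with $X_{f(y)}=\{\alpha<\theta:\varphi(\alpha,y)\}$. Let
$$\mu(e)=\min(X_e\cup\{\theta\}).$$
Let $f_0,f_1,\dots$ be an effective list of the unary primitive recursive functions, in which each occurs infinitely often.

Take a nonstandard model $M$ of true arithmetic and a nonstandard $a\in M$. Inside $M$, define
$$z_0=a,\qquad z_{i+1}=\mu\big(f_i(\langle z_0,\dots,z_i\rangle)\big).$$
Let $K$ consist of all $f(\langle z_0,\dots,z_i\rangle)$, where $i$ is standard and $f$ is a standard primitive recursive function. Clearly $K$ is closed under primitive recursive functions.

**Claim.** If $e\in K$, then $\mu(e)=z_{j+1}$ for some standard $j$.

*Proof of the claim.* Let $e=f(\langle z_0,\dots,z_i\rangle)$. Choose $j\ge i$ such that $f_j$ cuts a sequence down to its first $i+1$ entries and then applies $f$. ⊣

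Suppose a $\Pi_1$ formula with parameters in $K$ has a witness in $M$. Regarding numbers as finite ordinals, the Claim shows that its least witness is in $K$. By the Tarski–Vaught test, $K$ is a $\Sigma_2$-elementary substructure of $M$. So $K$ satisfies every true $\Pi_3$ sentence. By Fact 4.3(2), $K$ with its $\Delta_1$-definable sets is a model of $\mathrm{RCA}_0$.

If $Q$ is a primitive recursive well-quasi-order, then "no total computable function is a bad sequence in $Q$" is a true $\Pi_3$ sentence. So $Q$ has no infinite bad sequence in our model.

A nonempty $\Pi_1$ subset of $\theta$ in $K$ has the form $X_e\cap K$ with $e\in K$. By the Claim, $\mu(e)$ lies in $K$, and it is the least element. So our model satisfies $\mathrm L\Pi^0_1(\theta)$. It therefore satisfies $\mathrm{HH}_k$, by Theorem 5.1 if $k\ge2$ and trivially if $k=1$.

Suppose that it also satisfies $\mathrm{HH}_{k+1}$, and hence $\mathrm L\Pi^0_1(\theta^\omega)$. Let $Z$ consist of the sequences $(\alpha_1,\dots,\alpha_a)$ such that, for all $i<a$,
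$$\alpha_{i+1}\in X_e\cup\{\theta\},\quad\text{where } e=f_i(\langle a,\alpha_1,\dots,\alpha_i\rangle).$$
This is a $\Pi_1$ condition. It holds of the constant sequence $(\theta,\dots,\theta)$, which lies in $K$. The map
$$(\alpha_1,\dots,\alpha_a)\mapsto\sum_{i=1}^a\theta^{2(a-i)}\alpha_i$$
embeds the lexicographic order into $\theta^\omega$, with primitive recursive range and inverse. So $Z$ has a lexicographically least element in $K$.

Being least in $Z$ is a $\Pi_2$ property, so this element is least in $M$ as well. But the least element of $Z$ in $M$ is $(z_1,\dots,z_a)$. Hence this entire sequence is coded in $K$.

It follows that $K$ contains a finite ordinal $\gamma$ different from all of $z_1,\dots,z_a$, and an $e$ with $X_e=\{\gamma\}$. Then $\mu(e)=\gamma$, which contradicts the Claim. ⊣

### 5.4. Confirmations.

Fix $k\ge2$ and write $\theta=\theta_k$. For the lower bound, we make the apparent obstructions of $A$ imitate the stack of a depth-first search.

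Consider a finite ordered tree whose nodes, in preorder, are the integers $n,n+1,\dots,N$. Suppose its inner nodes carry labels below $\theta$ that strictly decrease along each path from the root. Call the tree *admissible* if each inner node $u$, with label $\alpha$, has at most $u-\ell(\alpha)+1$ children.

**Lemma 5.4.** *If there is an admissible tree on $[n,N]$, then some $A\subseteq\Sigma_k^*$ has no confirmation in $[n,N]$.*

**Proof.** Let $v$ be child number $i$ of $u$, counting from $0$, and let $\alpha$ be the label of $u$. Define
$$p_v=p(\alpha,\ i,\ u-\ell(\alpha)-i).$$
This string has length $u$, and distinct nodes get distinct strings. Let $\mathrm{last}(v)$ be the largest node in the subtree of $v$, and let
$$P_t=\{p_v:\mathrm{parent}(v)\le t\le\mathrm{last}(v)\}.$$
This is a schedule. Let $A$ be its language.

Each $P_t$ is an antichain. Indeed, if $p_v\in P_t$, then the parent of $v$ lies on the path from the root to $t$. Two strings from the same parent are distinct and have the same length. For two strings from different parents, the shorter one codes the larger label, so Lemma 4.5(2) applies. By Lemma 4.7(1), $O_A(a,t)=P_t\cap\Sigma^{\le a}$.

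Now let $n\le a<b<c\le N$. On the path from the root to $c$, let $u$ be the last node with $u\le b$, and let $v$ be the next node. Thus $b<v\le c$. There are two cases.

**$u>a$:** Then $p_v\in P_c$, and its length $u$ lies in $(a,b]$. So $p_v\in O_A(b,c)-O_A(a,b)$.

**$u\le a$:** Then $v>b\ge u+1$, so $v$ is not the first child of $u$. Its preceding sibling $v'$ has $\mathrm{last}(v')=v-1$, and $b\le v-1<c$. So $p_{v'}\in P_b-P_c$. Since $|p_{v'}|=u\le a$, we get $p_{v'}\in O_A(a,b)-O_A(b,c)$.

In neither case is $(a,b,c)$ a confirmation. ⊣

**Theorem 5.5.** *If $x\ge2k$ and $n\ge(x+3)^k$, then $N_k(n)\ge F_\theta(x)$.*

**Proof.** Let $g(x)=(x+3)^k$.

**Claim.** Let $\alpha<\theta$, $x\ge2k$, $\|\alpha\|\le x+1$, and $t\ge g(x)$. Then for some $t'\ge g(F_\alpha(x))$ there is an admissible tree on $[t,t'-1]$ with root label $\alpha$.

*Proof of the claim.* We use induction on $\alpha$. For $\alpha=0$, give the root $t-2$ children, all leaves. This is allowed because $\ell(0)=3$. Then $t'=2t-1$. Since $x\ge2k$, we have $g(x+1)\le e^{1/2}g(x)\le2t-1$.

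For $\alpha>0$, take $\alpha'$ from Fact 4.2(3). Let $x_0=x$, $x_{i+1}=F_{\alpha'}(x_i)$, and $t_0=t+1$. For $i=0,\dots,x$ in turn, apply the inductive hypothesis to $(\alpha',x_i,t_i)$. It gives a tree on $[t_i,t_{i+1}-1]$ with $t_{i+1}\ge g(x_{i+1})$. Attach these $x+1$ trees to a root $t$ with label $\alpha$. The result is admissible because
$$t-\ell(\alpha)+1\ \ge\ (x+3)^k-(x+2)^k-1\ \ge\ x+1.$$
Since $x_{x+1}=F_\alpha(x)$, we may take $t'=t_{x+1}$. ⊣

Apply the Claim with $t=n$ and $\alpha=\theta[x]$, which satisfies $\|\alpha\|\le x+1$. By Lemma 5.4, $N_k(n)\ge t'\ge F_{\theta[x]}(x)=F_\theta(x)$. ⊣

For the upper bound, fix $A$ and drop the subscript on $O$. Regard each $O(a,t)$ as a bad sequence, listed by length and then lexicographically. We use two observations.

- If $a\le b\le t$, then $O(a,t)$ is an initial segment of $O(b,t)$.
- $O(a,t)$ and $\mathrm{SUBSEQ}(A\cap\Sigma^{\le t})\cap\Sigma^{\le a}$ determine each other, and the latter grows with $t$. So $O(a,\cdot)$ changes at most $|\Sigma^{\le a}|$ times, never returns to an earlier value, and never changes once it is empty.

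Let $E(t)=(2k)^{t+2}$. For every antichain $S\subseteq\Sigma^{\le t+1}$,
$$|\Sigma^{\le t+1}|+1\le E(t),\qquad \|2+\rho(S)\|\le E(t),\qquad E(t+2)\le F_2(E(t)).\tag{1}$$
The second inequality holds because Lemma 4.4 bounds its left side by $2+k+(t+1)k^{t+2}$. The third holds because $F_2(x)\ge x^2$.

**Lemma 5.6.** *Suppose $A$ has no confirmation in $[n,N]$. Let $n\le a\le t$ and $\alpha=\rho(O(a,t))$. Then there is a $t'>t$ with $E(t')\le F_{2+\alpha}(E(t))$ such that either $t'>N$ or $O(a,t')\ne O(a,t)$.*

**Proof.** We use induction on $\alpha$. Let $S=O(a,t)$, $x=E(t)$, $b=t+1$, and $c_0=t+2$.

Suppose $c_i$ has been defined, with $c_i\le N$ and $O(a,c_i)=S$. Then $O(a,b)=S$ as well. Since $(a,b,c_i)$ is not a confirmation, $O(b,c_i)$ properly extends $S$. So its rank $\alpha_i$ is less than $\alpha$. The inductive hypothesis, applied to $b$ and $c_i$, gives $c_{i+1}>c_i$ with
$$E(c_{i+1})\le F_{2+\alpha_i}(E(c_i)),$$
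such that either $c_{i+1}>N$ or $O(b,c_{i+1})\ne O(b,c_i)$.

Every step, except possibly the last, changes $O(b,\cdot)$. So by (1) we reach some $r\le x$ with $c_r>N$ or $O(a,c_r)\ne S$. Let $t'=c_r$.

If $r=0$, then $E(t')\le F_2(x)\le F_{2+\alpha}(x)$. Otherwise let $\beta=\max_i\alpha_i<\alpha$. By (1), $\|2+\alpha_i\|\le x$ for each $i$. So Fact 4.2 gives $E(c_0)\le F_{2+\beta}(x)$ and $E(c_{i+1})\le F_{2+\beta}(E(c_i))$. Hence
$$E(t')\le F_{2+\beta}^{\,r+1}(x)\le F_{2+\beta}^{\,x+1}(x)\le F_{2+\alpha}(x).\qquad\dashv$$

**Theorem 5.7.** *For all $n$, $N_k(n)\le F_\theta\big(F_\theta((2k)^{n+2})\big)$.*

**Proof.** Suppose $A$ has no confirmation in $[n,N]$, where $N\ge n$. Let $x=E(n)$. Apply Lemma 5.6 repeatedly with $a=n$. This gives $n=t_0<t_1<\dots<t_r$, where $t_r$ is the first term above $N$.

Each of the first $r-1$ steps changes $O(n,\cdot)$. So $r-1\le x$, and each of these steps starts from a nonempty set, whose rank is below $\theta$. By (1), each rank $\alpha$ that occurs has $\|2+\alpha\|\le x$. As in the last paragraph of the previous proof, $E(t_{r-1})\le F_\theta(x)$.

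The final step starts from a rank $\alpha$ with $2+\alpha\le\theta$. Therefore $N<t_r\le E(t_r)\le F_\theta(F_\theta(x))$. ⊣

**Corollary 5.8.** *$N_k$ eventually dominates every $F_\alpha$ with $\alpha<\theta_k$. The finite form of Theorem 1.3 is true but not provable in $\mathrm I\Sigma_3$. Its two-letter case is not provable in $\mathrm I\Sigma_2$.*

**Proof.** Let $2\le\alpha<\theta_k$. For large $n$, let $x$ be largest with $(x+3)^k\le n$. Then $n\le F_2(x)$, so
$$F_\alpha(n)\le F_\alpha(F_\alpha(x))<F_\alpha^{x+1}(x)\le F_{\theta_k}(x)\le N_k(n).$$
Similarly, for each $\alpha<\omega_3$ and all large $k$, we have $N_k((2k+3)^k)\ge F_{\theta_k}(2k)>F_\alpha(k)$. Now apply Fact 4.3(5). ⊣

*Remark.* Suppose $A=\mathrm{SUBSEQ}(A)$. Then having no confirmation in $[n,N]$ just means that $\mathrm{os}(A)$ has a string of each length $n+1,\dots,N-1$. These strings form a bad sequence, so the bounds of [19] at level $\omega^{k-1}$ apply. The jump to level $\omega^{\omega^{k-1}}$ is thus caused by having $A$, rather than SUBSEQ($A$), on the learner's tape.

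### 5.5. Teams.

**Theorem 5.9.** *Let $k\ge2$. There is a ranked team of size $\theta_k+1$ that learns* SUBSEQ($A$) *for every $A\subseteq\Sigma_k^*$. Every ranked team of size at most $\theta_k$ fails on some decidable $A\subseteq\Sigma_k^*$.*

**Proof.** For $\beta\le\theta_k$, the member $M_\beta$ acts as follows at stage $t$. Among the first $t$ finite bad sequences, it finds the first $\sigma$ with $\rho(\sigma)=\beta$ and $A\cap\Sigma^{<t}\subseteq\mathrm{ObsBy}(\sigma)$. It outputs the DFA for $\mathrm{ObsBy}(\sigma)$. If there is no such $\sigma$, it stalls.

If some valid sequence has rank $\beta$, then $M_\beta$ converges to the DFA for the first one. If not, then $M_\beta$ outputs each DFA only finitely often. So the least convergent member finds a valid sequence of least rank. Its answer is correct, by the proof of Theorem 5.1.

Now let $(M_\beta)_{\beta<\alpha}$ be a ranked team with $\alpha\le\theta_k$. Define the *value* of a DFA $D$ to be the least ordinal with a code in $\mathrm{os}(L(D))$, or $\theta_k$ if there is none. Values are computable, by [5, Proposition 4.15].

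Reserve the ordinals $2\cdot\beta$ and $2\cdot\beta+1$ for $M_\beta$. These pairs are disjoint, increase with $\beta$, and lie below $\theta_k$. At each stage, the *target* of $M_\beta$ is the least of its two ordinals that differs from the value of its current conjecture.

Let $P_t$ consist of the strings $p(\gamma,0,j)$ of length at most $t$ such that some member has target $\gamma$ and has kept one conjecture through stages $j,\dots,t$. We can compute $P_t$ from $A\cap\Sigma^{<t}$, and $P_t$ determines $A\cap\Sigma^{=t}$ by Definition 4.6. This recursion defines a schedule with a decidable language $A$.

The ordinals with permanent codes are exactly the final targets of the convergent members. If no member converges, the team fails. Otherwise let $\gamma$ be the final target of the least convergent member. Then $\gamma$ is the least ordinal with a permanent code.

By Lemma 4.7(2), $\mathrm{os}(A)$ consists of the minimal permanent strings. By Lemma 4.5(2), one of them is a code of $\gamma$. So the DFA for SUBSEQ($A$) has value $\gamma$, while the final conjecture of that member does not. ⊣

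## §6. Other forms of the theorem.

Does the strength of Theorem 1.3 come from allowing arbitrary sets $A$? It does not. Let $\mathrm L\Sigma_2(\alpha)$ be the first-order scheme, with number parameters only.

**Theorem 6.1.** *$\mathrm I\Sigma_1$ proves that each of the following is equivalent to $\mathrm L\Sigma_2(\theta_k)$, the first for all $k\ge2$ and the second for all $k\ge3$:*

1. *If $A\subseteq\Sigma_k^*$ is decided by a total Turing machine, then so is* SUBSEQ($A$).
2. *For every context-free grammar $G$ over $\Sigma_k$, the language $\mathrm{SUBSEQ}(\Sigma_k^*-L(G))$ is regular.*

*Neither statement, asserted for all $k$, is provable in $\mathrm I\Sigma_3$.*

**Proof.** Expand a model of $\mathrm I\Sigma_1$ by its $\Delta_1$-definable sets, as in Fact 4.3(2). These are the sets decided by machines that are total in the model. In the expansion, Theorem 5.1 says that item 1, $\mathrm{HH}_k$, and $\mathrm L\Sigma_2(\theta_k)$ are equivalent. Context-free languages are decidable, so $\mathrm{HH}_k$ implies item 2.

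Conversely, assume item 2, and let a machine decide $A$. Let
$$V=\{c\,2\,y:\ c\in\{0,1\}^*\text{ encodes the accepting computation on }y\}.$$
Here $c$ lists the configurations from last to first in a binary block code. Alternate configurations are reversed, the initial one among them. A pushdown automaton can then guess and check an error between two neighboring configurations, or between the initial configuration and $y$. Errors of format are regular. So the complement of $V$ is context-free. This is the construction of Hartmanis [11]. It is primitive recursive, and its verification needs only $\Sigma_1$ induction.

The letter $2$ does not occur in $c$, so $2x\preceq c2y$ iff $x\preceq y$. Thus $x\in\mathrm{SUBSEQ}(A)$ iff $2x\in\mathrm{SUBSEQ}(V)$. Moving the start state of a DFA for SUBSEQ($V$) gives a DFA for SUBSEQ($A$).

Finally, if either statement holds for all $k$, then the expansion satisfies HH. By Theorem 5.2(2), there is then no computable descending sequence below $\omega_4$. By Fact 4.3(4), $\mathrm I\Sigma_3$ does not prove this. ⊣

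The same principle occurs in algebra, where Zariski closure takes the place of SUBSEQ.

**Theorem 6.2.** *Over $\mathrm{RCA}_0$, $\mathrm{HH}_2$ is equivalent to the following statement: for every $d$ and $A\subseteq\mathbb Q^d$, the rational polynomials vanishing on $A$ are generated, as an ideal, by finitely many of them.*

**Proof.** Assume $\mathrm{HH}_2$. Order monomials by degree and then lexicographically. Represent the monomial with exponents $v_1,\dots,v_d$ by the string $0^{v_1}1\cdots10^{v_d}$, so that divisibility becomes $\preceq$. Consider the finite sequences of nonzero polynomials that vanish on $A$ and whose leading monomials form a bad sequence. By Theorem 5.1, one of them has least rank.

The leading monomial of any nonzero polynomial vanishing on $A$ is divisible by a leading monomial of this sequence, since otherwise we could lower the rank. So dividing such a polynomial by the sequence leaves remainder zero. Division is primitive recursive for our monomial order.

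For the converse we prove $\mathrm L\Pi^0_1(\omega^\omega)$. Let $X$ be a nonempty $\Pi^0_1$ collection, which we may assume lies below some $\omega^d$. Identify $\omega^d$ with $\mathbb N^d$ in lexicographic order, and write $u\le v$ for the coordinatewise order. Let $D$ consist of the $v\in\mathbb N^d$ such that no $u\le v$ is in $X$. Let
$$A=\{(v,t)\in\mathbb N^{d+1}:\text{every }u\le v\text{ is seen to be outside }X\text{ by step }t\}.$$
Let $g_1,\dots,g_r$ generate the vanishing ideal of $A$, and let $q$ bound their degrees.

We claim that $v\in D$ iff every $g_j(v,T)$ is the zero polynomial in $T$. If $v\in D$, then $(v,t)\in A$ for all large $t$, so each $g_j(v,T)$ is zero. If instead $u\le v$ and $u\in X$, then $\prod_i\prod_{m<u_i}(x_i-m)$ vanishes on $A$ but not at $(v,0)$. So some $g_j(v,0)\ne0$. This proves the claim, and shows that $D$ exists as a set.

Let $v$ be coordinatewise minimal outside $D$. Then $v\in X$. Also $v_i\le q$ for each $i$. Otherwise the $q+1$ points obtained by replacing $v_i$ with $0,\dots,q$ would lie in $D$, and interpolation would put $v$ in $D$. Every member of $X$ lies coordinatewise above such a $v$. So the lexicographically least member of the finite set $X\cap[0,q]^d$ is the least member of $X$. ⊣

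## §7. Open questions.

Theorems 5.5 and 5.7 fix the level of $N_k$ in the fast-growing hierarchy, but the upper bound applies $F_{\theta_k}$ twice and the lower bound only once. What is the finer behavior of $N_k$?

The proof of Theorem 6.1(2) uses a third letter as a marker. We have not determined the strength of that statement for two letters.

Theorem 1.3 has analogues for trees under embedding and for graphs under minors. Can their strength be described in terms of Kruskal's theorem and the Graph Minor Theorem, without first knowing the ordinal of the latter?

Finally, ranked teams can be combined with the bounded mind-changes and anomalies of [5]. Which of the trade-offs found there persist for infinite teams?

## REFERENCES

[1] M. de Brecht, *Levels of discontinuity, limit-computability, and jump operators*, arXiv:1312.0697, 2013.

[2] E. A. Cichoń and E. Tahhan Bittar, *Ordinal recursive bounds for Higman's theorem*, **Theoretical Computer Science**, vol. 201 (1998), pp. 63–84.

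[3] M. Fairtlough and S. S. Wainer, *Hierarchies of provably recursive functions*, **Handbook of proof theory** (S. R. Buss, editor), North-Holland, 1998, pp. 149–207.

[4] S. Fenner, W. Gasarch, and B. Postow, *The complexity of finding SUBSEQ(A)*, **Theory of Computing Systems**, vol. 45 (2009), pp. 577–612.

[5] S. Fenner, W. Gasarch, and B. Postow, *The complexity of learning SUBSEQ(A)*, **The Journal of Symbolic Logic**, vol. 74 (2009), pp. 939–975.

[6] H. Friedman, *Long finite sequences*, **Journal of Combinatorial Theory, Series A**, vol. 95 (2001), pp. 102–144.

[7] H. Friedman and F. Pelupessy, *Independence of Ramsey theorem variants using $\varepsilon_0$*, **Proceedings of the American Mathematical Society**, vol. 144 (2016), pp. 853–860.

[8] G. Gentzen, *Beweisbarkeit und Unbeweisbarkeit von Anfangsfällen der transfiniten Induktion in der reinen Zahlentheorie*, **Mathematische Annalen**, vol. 119 (1943), pp. 140–161.

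[9] L. H. Haines, *On free monoids partially ordered by embedding*, **Journal of Combinatorial Theory**, vol. 6 (1969), pp. 94–98.

[10] P. Hájek and P. Pudlák, **Metamathematics of first-order arithmetic**, Springer-Verlag, 1993.

[11] J. Hartmanis, *Context-free languages and Turing machine computations*, **Proceedings of Symposia in Applied Mathematics**, vol. 19, American Mathematical Society, 1967, pp. 42–51.

[12] G. Higman, *Ordering by divisibility in abstract algebras*, **Proceedings of the London Mathematical Society** (3), vol. 2 (1952), pp. 326–336.

[13] D. H. J. de Jongh and R. Parikh, *Well-partial orderings and hierarchies*, **Indagationes Mathematicae**, vol. 39 (1977), pp. 195–207.

[14] L. A. Kołodziejczyk, H. Michalewski, C. Pradic, and M. Skrzypczak, *The logical strength of Büchi's decidability theorem*, **Logical Methods in Computer Science**, vol. 15 (2019), no. 2.

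[15] J. Leroux, M. Praveen, and G. Sutre, *Hyper-Ackermannian bounds for pushdown vector addition systems*, **Proceedings of CSL-LICS**, 2014.

[16] C. R. Murthy and J. R. Russell, *A constructive proof of Higman's lemma*, **Proceedings of LICS**, 1990, pp. 257–267.

[17] J. B. Paris and L. A. S. Kirby, *$\Sigma_n$-collection schemas in arithmetic*, **Logic Colloquium '77**, North-Holland, 1978, pp. 199–209.

[18] S. Schmitz, *Complexity bounds for ordinal-based termination*, **Reachability Problems**, 2014, arXiv:1407.5896.

[19] S. Schmitz and Ph. Schnoebelen, *Multiply-recursive upper bounds with Higman's lemma*, **Proceedings of ICALP**, 2011, arXiv:1103.4399.

[20] K. Schütte and S. G. Simpson, *Ein in der reinen Zahlentheorie unbeweisbarer Satz über endliche Folgen von natürlichen Zahlen*, **Archiv für mathematische Logik und Grundlagenforschung**, vol. 25 (1985), pp. 75–89.

[21] S. G. Simpson, *Ordinal numbers and the Hilbert basis theorem*, **The Journal of Symbolic Logic**, vol. 53 (1988), pp. 961–974.

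[22] S. G. Simpson, **Subsystems of second order arithmetic**, second ed., Cambridge University Press, 2009.

[23] S. G. Simpson, *Comparing $\mathrm{WO}(\omega^\omega)$ with $\Sigma^0_2$ induction*, arXiv:1508.02655, 2015.

[24] T. A. Slaman and K. Yokoyama, *The strength of Ramsey's theorem for pairs and arbitrarily many colors*, **The Journal of Symbolic Logic**, vol. 83 (2018), pp. 1610–1617.

[25] R. Sommer, *Transfinite induction within Peano arithmetic*, **Annals of Pure and Applied Logic**, vol. 76 (1995), pp. 231–289.

[26] F. Stephan and Y. Ventsov, *Learning algebraic structures from text*, **Theoretical Computer Science**, vol. 268 (2001), pp. 221–273.
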